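# STRETCHED EXPONENTIAL CONVERGENCE OF GENERALIZED SIMULATED ANNEALING WITH FROZEN ACCEPTANCE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

After $N$ iterations, the best cooling schedule leaves a simulated annealing chain outside the ground states with probability $N^{-1/D+o(1)}$, where $D$ is the difficulty of the energy landscape. We show that this polynomial barrier is caused by rare patterns in the random numbers of the acceptance test, and that these patterns can be recognized without knowing the landscape. If the numbers are drawn once and frozen, annealing becomes a threshold accepting algorithm with deterministic thresholds. For almost every draw, simultaneously on all finite landscapes, reversible or not, a piecewise constant geometric schedule then fails with probability at most $\exp(-N^{\kappa-o(1)})$. Here $\kappa=1/(1+(n-1)D)$ and $n$ is the number of states. For every $n$ and $D$, no cooling schedule guarantees a larger $\kappa$. For integer costs we also obtain an exponent independent of $n$. Finally, we give Metropolis landscapes on which no threshold sequence, even one fitted to the landscape, converges faster than a stretched exponential.

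*Key words and phrases.* Simulated annealing, threshold accepting, Markov chains with rare transitions, triangular cooling schedules, quenched large deviations.

## 1. Introduction

Simulated annealing [15] searches for the minima of an energy $U$ on a finite set $E$ with the help of two sources of randomness. The first proposes a move. The second accepts a move of cost $V$ with probability $e^{-\beta_tV}$ at time $t$. Equivalently, the move is accepted when

$$V\le \xi_t/\beta_t ,$$

where the $\xi_t$ are independent standard exponential variables. We call the sequence $\xi$ the *seed*. This paper studies the rate of convergence when the seed is frozen and only the proposals remain random.

Convergence under logarithmic cooling is due to Geman and Geman [12], and the sharp condition to Hajek [13]. The optimal rate was found by Catoni [4] for reversible chains and by Trouvé [19] in general. With a budget of $N$ iterations, the smallest probability of failure that a cooling schedule can achieve from the worst initial point is $N^{-1/D+o(1)}$. Cot and Catoni [5] then showed that one piecewise constant geometric schedule attains this rate on every landscape. Their theorem remains the benchmark for finite horizon annealing; see [10] for a recent application to parallel trial algorithms. Faster rates are available to algorithms which store states and compare their energies, for instance across independent runs ([3], [16]). We stay with a single chain without memory or feedback. For generalized annealing this is the natural setting, because the energy is virtual and cannot be read from the costs of the current moves.

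Deterministic thresholds were proposed by Dueck and Scheuer [7] and by Moscato and Fontanari [17], and nonmonotone ones were tested in [14]. Two theoretical results are closest to ours. Althöfer and Koschnick [2] observed that annealing is a mixture of threshold algorithms, so that on a given landscape some threshold sequence does at least as well. Franz, Hoffmann and Salamon [8] showed that, for a known landscape, an optimal acceptance rule can be found among threshold rules. In both cases the thresholds depend on the landscape, and the argument yields no rate better than that of annealing.

We prove that thresholds can do much better, and that they need not depend on the landscape. Take the schedule of [5]. For almost every seed, and then for every landscape,

$$\max_{x\in E}P\big(X_N\notin\arg\min U\mid X_0=x,\ \xi\big)\le\exp\big(-N^{\kappa-o(1)}\big),\qquad \kappa=\frac1{1+(|E|-1)D}.$$

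Thus one deterministic triangular array of thresholds reaches a probability of failure $\varepsilon$ in a time polynomial in $\log(1/\varepsilon)$, where optimally tuned annealing needs $\varepsilon^{-D+o(1)}$. A similar contrast between averaged and quenched probabilities is known for the slowdown of a random walk in a random environment ([6], [11]).

The proof rests on the following picture. To climb from a ground state into a deep trap, the chain needs several large thresholds. Between two of them it has to wait in some subdomain. If this subdomain has depth $h$, a wait much longer than $e^{\beta h}$ has stretched exponentially small probability. The large thresholds must therefore be close together in time, and a typical seed contains no such cluster.

The main difficulty is that a trajectory may make arbitrarily many climbs and detours, while the argument loses a power of $N$ at each wait. We show that fewer than $|E|$ jumps always account for the whole climb. They are selected by a recursion which mixes last exits and first entrances, and which is related to the construction of spanning trees from random walks [1].

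Sections 3 and 4 contain the probabilistic and the combinatorial parts of the argument. Section 5 gives the rate of convergence, and Section 6 the lower bounds.

## 2. Setting of the problem

### 2.1. Energy landscapes

A *landscape* is a triple $(E,q,V)$. The set $E$ has $n\ge2$ elements, and $q$ is an irreducible Markov matrix on $E$. The cost $V:E\times E\to[0,\infty]$ vanishes on the diagonal, and for $x\ne y$ it is finite exactly when $q(x,y)>0$. The generalized Metropolis chain $P_\beta$ has transitions

$$p_\beta(x,y)=q(x,y)e^{-\beta V(x,y)},\qquad y\ne x.$$

Following [9], let $W(x)$ be the least total cost of a spanning tree of $E$ directed toward $x$. The virtual energy is $U=W-\min W$, and $B=\{U=0\}$ is the set of ground states. In the classical Metropolis case, $q$ is symmetric and $V(x,y)=(U(y)-U(x))^+$ when $q(x,y)>0$.

The elevation between two states is

$$H(x,y)=\min_{x=z_0,z_1,\dots,z_l=y}\ \max_{1\le i\le l}\ \big[U(z_{i-1})+V(z_{i-1},z_i)\big].$$

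In particular $H(x,x)=U(x)$. The function $H$ is symmetric (see [18] and [5], Section 2.1). Together with concatenation of paths, this gives

$$H(x,z)\le\max\{H(x,y),H(y,z)\},\qquad U(y)\le H(x,y)\le U(x)+V(x,y). \tag{1}$$

Put $H(x,F)=\min_{y\in F}H(x,y)$. The *depth* of a nonempty proper subset $A$ of $E$ is

$$h(A)=\max_{x\in A}\big[H(x,E\setminus A)-U(x)\big].$$

It is nonnegative and nondecreasing in $A$. We assume $B\ne E$ and put

$$d(x)=H(x,B)-U(x),\qquad H_1=\max_{x\notin B}d(x),\qquad D=\max_{x\notin B}\frac{d(x)}{U(x)} .$$

If $A\cap B=\varnothing$, then $h(A)\le\max_{x\in A}d(x)\le H_1$. We assume $D>0$; for the case $D=0$, see the remarks in Section 5.

The only estimate we take from the literature is the following.

**LEMMA 2.1** ([5], Lemma 3.1). *Suppose that the nonzero entries of $q$ are at least $a$. There is $c>0$, depending only on $a$ and $n$, such that for every $\beta>0$, every nonempty proper $A\subset E$, every $x$ and every $t$,*

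$$P_\beta(X_0,\dots,X_t\in A\mid X_0=x)\le\exp\big(-\lfloor c\,t\,e^{-\beta h(A)}\rfloor\big).$$

The standing hypothesis of [5] also bounds the diagonal of $p_\beta$. This plays no role in the lemma, whose proof uses a formula of Freidlin and Wentzell involving only off-diagonal entries.

### 2.2. Threshold chains and seeds

For nonnegative thresholds $\theta=(\theta_t)$, let $P^\theta$ be the law of the chain which, at time $t$, proposes $y$ according to $q(X_{t-1},\cdot)$ and moves there if and only if $V(X_{t-1},y)\le\theta_t$. Its probability of failure is

$$R_N(\theta)=\max_{x\in E}P^\theta(X_N\notin B\mid X_0=x).$$

A seed is a sequence $\xi=(\xi_t)_{t\ge1}$ of independent standard exponential variables. For positive inverse temperatures $\beta^N=(\beta^N_t)_{1\le t\le N}$, we write $\xi/\beta^N$ for the thresholds $\xi_t/\beta_t^N$. The average of $P^{\xi/\beta^N}$ over the seed is the law of generalized simulated annealing with schedule $\beta^N$.

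### 2.3. Geometric schedules

We call a triangular schedule *geometric* if, for $N$ in an infinite set of integers, $N=rM$ and

$$\beta_t^N=\gamma_k=\gamma_0\rho^k\quad\text{for } kM<t\le(k+1)M,\qquad k=0,\dots,r-1,$$

where $r$, $\gamma_0>0$ and $\rho>1$ may depend on $N$ and satisfy

$$\log r=o(\log N),\qquad \rho\to1,\qquad \gamma_0=o(\log N),\qquad \gamma_{r-1}/\log N\to\infty. \tag{2}$$

These conditions do not involve the landscape. They hold for the schedule of [5], Theorem 6.3, in which $\gamma_0$ is fixed, $\rho=1+(\log M)^{-1-\varepsilon}$ and $r=\lfloor(\log M)^{1+2\varepsilon}\rfloor$.

Throughout, $L=\log N$, intervals of times consist of integers, and $X[s,t]=\{X_s,\dots,X_t\}$.

## 3. Two properties of almost every seed

We say that $\xi$ *passes the test at horizon $N$* if, for all $l\ge1$ and all $1\le t_1<\dots<t_l\le N$,

$$\sum_{j=1}^l\xi_{t_j}-\sum_{j=2}^l\log(t_j-t_{j-1})\le L+4l\log L. \tag{3}$$

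**LEMMA 3.1** (Absence of clusters). *The probability of failing the test at horizon $N$ is $O(L^{-3})$. Almost every seed passes it at all large horizons.*

**LEMMA 3.2** (Exit times with a frozen seed). *Almost every seed has the following property. Fix $n$ and $a>0$, and let $N$ be large enough. Consider any landscape with $n$ states in which the nonzero entries of $q$ are at least $a$ and the finite values of $V$ are at most $N$. Then, for every nonempty proper $A\subset E$, every $x$ and all $0\le s<t\le N$,*

$$P^{\xi}\big(X[s,t]\subset A\mid X_s=x\big)\le N^{8n^2+6}\exp\big(-c\,(t-s)\,e^{-h(A)}\big),$$

*where $c>0$ depends only on $a$ and $n$.*

We call a seed *typical* if it has the almost sure properties of both lemmas. This notion refers neither to a particular landscape nor to a schedule.

**PROOF OF LEMMA 3.1.** We bound the probability that (3) fails for some times in the larger interval $[1,2N]$. Put $\lambda=1-1/L$. Then $\mathbb Ee^{\lambda\xi_1}=L$ and $N^{-\lambda}=e/N$. For large $N$ we also have $\sum_{g\le2N}g^{-\lambda}\le4L$.

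By the exponential Markov inequality, a given tuple violates (3) with probability at most

$$L^{l}\,N^{-\lambda}L^{-4l\lambda}\prod_{j=2}^l(t_j-t_{j-1})^{-\lambda}.$$

Summing over $t_1$, over the gaps and over $l$ gives at most

$$\sum_{l\ge1}2e\,L^{l}(4L)^{l-1}L^{-4l\lambda}=\frac e{2L}\sum_{l\ge1}\big(4L^{2-4\lambda}\big)^l=O(L^{-3}).$$

This is summable along $N=2^i$. The right side of (3) increases with $N$, so the absence of a violation in $[1,2N]$ implies that the test is passed at every horizon between $N$ and $2N$. The Borel–Cantelli lemma concludes. □

**PROOF OF LEMMA 3.2.** It suffices to treat one $n$ and one rational $a$, with $E=\{1,\dots,n\}$. Let $\mathcal N_N$ be the set of landscapes $(E,q',V')$ such that:

- the nonzero entries of $q'$ are multiples of $N^{-2}$ and are at least $a/2$;
- the finite values of $V'$ are multiples of $N^{-4}$ in $[0,N]$.

For large $N$ there are at most $N^{8n^2+3}$ choices of an element of $\mathcal N_N$ together with $A,x,s,t$. For each choice, the probability in the statement is a function of $\xi$, and its mean is bounded by Lemma 2.1 with $\beta=1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $N$, none of these functions exceeds $N^{8n^2+5}$ times its mean.

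Moreover $\mathbb P(|\xi_u-\xi_v|\le N^{-4})\le N^{-4}$ for $u\ne v$. Hence, almost surely for large $N$, no closed interval of length $N^{-4}$ contains two of $\xi_1,\dots,\xi_N$.

Now take $(E,q,V)$ as in the statement. Each finite cost lies in a grid interval containing at most one of the $\xi_u$, $u\le N$. We can therefore round it to one end of this interval without changing any of the comparisons $V(x,y)\le\xi_u$, $u\le N$. Call the result $V'$. The costs $V$ and $V'$ define the same threshold chain up to time $N$. From the definitions, the depths for $V'$ satisfy

$$h'(A)\le h(A)+4nN^{-4}\le h(A)+1.$$

Next round the entries of $q$ up or down to multiples of $N^{-2}$, keeping the row sums equal to one. The resulting matrix $q'$ has the same support as $q$, and $q\le(1+2/(aN^2))\,q'$. The probability of any event is a sum, over sequences of proposals, of products of at most $N$ entries. For large $N$ it is thus at most twice as large under $q$ as under $q'$.

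Since $(E,q',V')\in\mathcal N_N$, the probability in the statement is at most

$$2e\,N^{8n^2+5}\exp\big(-c'(t-s)e^{-h(A)-1}\big),$$

where $c'$ is the constant of Lemma 2.1 for $a/2$ and $n$. □

## 4. A lower bound for the cost of an excursion

This section is deterministic. An *excursion* is a sequence $z_0,\dots,z_T$, with $T\ge1$, such that $z_0\in B$, $z_1,\dots,z_T\notin B$, and every cost $V_t=V(z_{t-1},z_t)$ is finite. Consecutive states may be equal. We write $Z[s,t]=\{z_s,\dots,z_t\}$.

**LEMMA 4.1** (Skeleton of an excursion). *For every excursion there are $l\le n-1$ and times $1=t_1<\dots<t_l\le T$ such that*

$$\sum_{j=1}^lV_{t_j}-\sum_{j=2}^lh\big(Z[t_{j-1},t_j-1]\big)\ge H(z_0,z_T).$$

For integer costs, the number of jumps can be bounded without reference to $n$. Define

$$m=\begin{cases}\min\big\{n-1,\ 2^{\lceil(1+1/D)H_1\rceil-1}\big\},&\text{if all finite costs are integers},\\ n-1,&\text{otherwise.}\end{cases} \tag{4}$$

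**COROLLARY 4.2.** *For every excursion with $d(z_T)>0$ there are $l\le m$, times $1\le\tau_1<\dots<\tau_l\le T$ and numbers $h_2,\dots,h_l\in[0,H_1]$ such that*

$$\sum_{j=1}^lV_{\tau_j}-\sum_{j=2}^lh_j\ge\Big(1+\frac1D\Big)d(z_T),$$

*and such that each $[\tau_{j-1},\tau_j-1]$ is a union of at most $n$ intervals $[s,t]$ with $h(Z[s,t])\le h_j$.*

**PROOF OF LEMMA 4.1.** For $\lambda\ge0$, the relation "$x=y$ or $H(x,y)\le\lambda$" is an equivalence relation, by (1) and symmetry. For nonempty $F\subset E$, let $\nu_\lambda(F)$ be the number of classes meeting $F$, and put

$$\Phi(F)=\int_0^\infty(\nu_\lambda(F)-1)\,d\lambda .$$

Then $\Phi$ vanishes on singletons, and

$$\Phi(F\cup\{w\})-\Phi(F)=H(w,F),\qquad w\notin F. \tag{5}$$

We will select a set of states and compute $\Phi$ on it in two ways, by adding its elements in two different orders.

*Claim.* Let $1\le a\le b\le T$, and let $F$ be a nonempty set disjoint from $Z[a,b]$. There are indices $a-1=u_0<u_1<\dots<u_p=b$ such that, with $S=\{z_{u_1},\dots,z_{u_p}\}$:

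(i) the states $z_{u_1},\dots,z_{u_p}$ are distinct;

(ii) $z_{u_j+1}\in\{z_{u_{j+1}},\dots,z_{u_p}\}$ for $0\le j<p$;

(iii) $\displaystyle\sum_{j=1}^p\big[U(z_{u_j})+h(Z[u_{j-1}+1,u_j])\big]\le\Phi(F\cup S)-\Phi(F)$.

We prove the claim by induction on $b-a$. Choose $w\in Z[a,b]$ maximizing $H(w,F)-U(w)$. Every nonempty $A\subset Z[a,b]$ is disjoint from $F$, so

$$U(w)+h(A)\le H(w,F). \tag{6}$$

Let $u$ be the *last* index in $[a,b]$ with $z_u=w$. If $u<b$, apply the induction hypothesis to the interval $[u+1,b]$ and the set $F\cup\{w\}$. Call $S_+$ the selected set of states, with $S_+=\varnothing$ if $u=b$.

Then let $v\le u$ be the *first* index in $[a,b]$ with $z_v\in\{w\}\cup S_+$. If $v>a$, apply the induction hypothesis to the interval $[a,v-1]$ and the set $F\cup\{w\}\cup S_+$. Call $S_-$ the selected set, with $S_-=\varnothing$ if $v=a$.

For $u_1,\dots,u_p$ take the indices selected in $[a,v-1]$, then $u$, then the indices selected in $[u+1,b]$. The index preceding $u$ is $v-1$, also when $v=a$. The sets $S_-$, $\{w\}$ and $S_+$ are disjoint, which gives (i). Property (ii) holds at the index $v-1$ by the definition of $v$, and at all other indices by induction.

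By (5) and (6), the term of (iii) belonging to $u$ is at most $\Phi(F\cup\{w\})-\Phi(F)$. The later terms add up to at most $\Phi(F\cup\{w\}\cup S_+)-\Phi(F\cup\{w\})$. The earlier terms add up to at most $\Phi(F\cup S)-\Phi(F\cup\{w\}\cup S_+)$. This proves (iii) and the claim.

Now put $\Lambda=H(z_0,z_T)$. By (1), $\Lambda\ge U(z_T)>0=H(z_0,z_0)$. Shorten the excursion so that $T$ is the first time with $H(z_0,z_T)\ge\Lambda$. Then $z_T\notin Z[0,T-1]$ and, by (1),

$$U(z_{T-1})+V_T\ge\Lambda. \tag{7}$$

If $T=1$, this proves the lemma. Otherwise apply the claim to $[1,T-1]$ and $F=\{z_0\}$. Build $F\cup S$ by adding its elements in the order $z_{u_p},z_{u_{p-1}},\dots,z_{u_0}$. By (5), (ii) and (1),

$$\Phi(F\cup S)\le\sum_{j=0}^{p-1}H(z_{u_j},z_{u_j+1})\le\sum_{j=0}^{p-1}\big[U(z_{u_j})+V_{u_j+1}\big].$$

Compare this with (iii). The intermediate energies cancel, and $U(z_0)=0$, so

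$$U(z_{T-1})+\sum_{j=1}^ph(Z[u_{j-1}+1,u_j])\le\sum_{j=0}^{p-1}V_{u_j+1}.$$

Add $V_T$ to both sides and use (7). This gives the required inequality with $l=p+1$ and $t_{j+1}=u_j+1$. The states $z_{u_0},\dots,z_{u_p}$ are distinct and differ from $z_T$, so $l\le n-1$. □

**PROOF OF COROLLARY 4.2.** By the definition of $D$,

$$H(z_0,z_T)\ge U(z_T)+d(z_T)\ge(1+1/D)\,d(z_T).$$

Lemma 4.1 therefore gives the result when $m=n-1$.

Suppose that the costs are integers. Then so are all energies, elevations and depths. Let $J$ be a nonempty subset of the times given by Lemma 4.1. To two consecutive elements of $J$ assign a *penalty*, namely the largest of the depths $h(Z[t_{j-1},t_j-1])$ occurring between them. The *score* of $J$ is $\sum_{t\in J}V_t$ minus the sum of its penalties.

We show, by induction on the integer $\Lambda\ge1$, that a set of score at least $\Lambda$ contains a set of score at least $\Lambda$ with at most $2^{\Lambda-1}$ elements. Among its subsets of score at least $\Lambda$, take one of least cardinality, say $J$. If $|J|=1$ we are done.

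Otherwise cut $J$ at a largest penalty $g$ into a left and a right part, with scores $s_1$ and $s_2$. Then $s_1+s_2-g\ge\Lambda$. By minimality $s_1,s_2\le\Lambda-1$, and hence $s_1,s_2\ge1$. By induction, part $i$ contains a set of score at least $s_i$ with at most $2^{\Lambda-2}$ elements. The penalty between these two sets is still $g$, so their union has score at least $\Lambda$. Thus $|J|\le2^{\Lambda-1}$.

It remains to take $\Lambda=\lceil(1+1/D)d(z_T)\rceil$ and to let the $h_j$ be the penalties of the resulting set. □

## 5. Rate of convergence of simulated annealing with a frozen seed

With $m$ defined by (4), put

$$\kappa=\frac1{1+mD}\ \ge\ \frac1{1+(n-1)D}.$$

Fix a geometric schedule and $\alpha\in(0,1)$. Let $\mathcal C_N(\alpha)$ be the event that the chain makes no long sojourn outside $B$. Precisely, we require

$$t-s<N^\alpha\exp\big(\gamma_k\,h(X[s,t])\big) \tag{8}$$

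whenever $\gamma_k\le L^2$, $kM\le s<t\le(k+1)M$ and $X[s,t]\cap B=\varnothing$.

Both theorems of this section follow from a statement about individual trajectories.

**PROPOSITION 5.1.** *Fix a landscape, a geometric schedule and $0<\alpha<\kappa$. The following holds for all large $N$. If $\xi$ passes the test at horizon $N$, then every trajectory in $\mathcal C_N(\alpha)$ satisfying $V(X_{t-1},X_t)\le\xi_t/\beta^N_t$ for all $t\le N$ ends in $B$.*

**THEOREM 5.2** (Universal deterministic thresholds). *Let $\xi$ be a typical seed. For every geometric schedule, every landscape and every $0<\alpha<\kappa$, we have, for all large $N$,*

$$R_N(\xi/\beta^N)\le\exp(-N^\alpha).$$

**THEOREM 5.3** (Annealing with a tested seed). *Draw the seed at random, conditionally on passing the test at horizon $N$. For every geometric schedule, every landscape and every $0<\alpha<\kappa$, the probability of failure, averaged over both the seed and the proposals, is at most $\exp(-N^\alpha)$ for all large $N$.*

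**REMARKS.** (i) The test can be run once for all landscapes, in $O(N^2)$ operations. Compute

$$Y_t=\xi_t-4\log L+\max\Big\{0,\ \max_{1\le s<t}\big[Y_s-\log(t-s)\big]\Big\},$$

and check that $\max_{t\le N}Y_t\le L$. By Theorem 5.3, the seeds which fail this test carry all of the polynomial error $N^{-1/D+o(1)}$, up to a stretched exponential remainder.

(ii) When the costs are integers, as in Ising and Potts models with integer parameters, $\kappa$ is bounded below in terms of $H_1$ and $D$ alone. As in [5], the horizon from which the bound holds depends on the landscape.

(iii) With $m=n-1$, the proofs use $D$ only through the inequality $d\le DU$. If the difficulty is zero, they apply with any positive number in place of $D$, and the results hold with $\kappa=1$.

(iv) Suppose that $K$ copies of a system, with independent proposals, must all end in a ground state with high probability. With independent seeds and the worst initial point, every cooling schedule needs $N\ge K^{D-o(1)}$, by [4] and [19]. If the copies share one typical seed, $N=(\log K)^{1+mD+o(1)}$ is enough.

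**PROOF OF PROPOSITION 5.1.** Suppose that $X_N\notin B$. We will find times violating (3). All $o(\cdot)$ terms below are uniform in the seed and the trajectory.

*The last exit from $B$.* By (2), $M=N^{1-o(1)}$. If $X[0,M]$ avoided $B$, then (8) would give $M<N^\alpha e^{\gamma_0H_1}=N^{\alpha+o(1)}$, which is false. So there is a last time $\sigma<N$ with $X_\sigma\in B$. Define $k$ by $kM\le\sigma<(k+1)M$, and put $\gamma=\gamma_k$.

Let $\eta=\min_{x\notin B}U(x)>0$. By (1), the jump at time $\sigma+1$ costs at least $\eta$. The case $l=1$ of (3) then gives $\gamma\eta\le\xi_{\sigma+1}\le2L$. It follows from (2) that

$$k+1\le r-1,\qquad\gamma_{k+1}=\rho\gamma\le L^2,\qquad(\rho-1)\gamma=o(L). \tag{9}$$

*The excursion reaches a deep state.* The set $A=X[(k+1)M,(k+2)M]$ avoids $B$. By (8), $M<N^\alpha e^{\rho\gamma h(A)}$. Since $h(A)\le\max_{x\in A}d(x)$, there is a time $T$ with $\sigma<T\le(k+2)M$ and

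$$\gamma\,d(X_T)\ge(1-\alpha-o(1))L. \tag{10}$$

In particular $d(X_T)>0$.

*The seed contains a cluster.* Apply Corollary 4.2 to the excursion $X_\sigma,\dots,X_T$. We obtain times $\sigma<\tau_1<\dots<\tau_l\le T$, with $l\le m$, and numbers $h_j\le H_1$.

Consider an interval $[s,t]\subset[\sigma+1,T]$ with $h(X[s,t])\le h_j$. Cut it at $(k+1)M$ if necessary, and apply (8) to each part. This shows that it has at most $3N^\alpha e^{\rho\gamma h_j}$ points. Hence $\tau_j-\tau_{j-1}\le3nN^\alpha e^{\rho\gamma h_j}$, and by (9),

$$\log(\tau_j-\tau_{j-1})\le\alpha L+\gamma h_j+o(L).$$

The jump at time $\tau_j$ was accepted at an inverse temperature at least $\gamma$, so $\xi_{\tau_j}\ge\gamma V(X_{\tau_j-1},X_{\tau_j})$. Corollary 4.2 and (10) now give

$$\begin{aligned}\sum_{j=1}^l\xi_{\tau_j}-\sum_{j=2}^l\log(\tau_j-\tau_{j-1})&\ge\gamma\Big(1+\frac1D\Big)d(X_T)-(m-1)\alpha L-o(L)\\&\ge\Big[\Big(1+\frac1D\Big)(1-\alpha)-(m-1)\alpha-o(1)\Big]L\\&=\Big[1+\frac{1-\alpha/\kappa}{D}-o(1)\Big]L .\end{aligned}$$

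Since $l\le m$, the right side of (3) is $(1+o(1))L$. As $\alpha<\kappa$, this is a contradiction. □

**PROOF OF THEOREM 5.2.** Choose $\alpha'\in(\alpha,\kappa)$. For large $N$ the seed passes the test. By Proposition 5.1, it suffices to bound the probability that $\mathcal C_N(\alpha')$ fails.

During step $k$, the chain is the threshold chain with thresholds $\xi$ on the landscape $(E,q,\gamma_kV)$, whose depths are $\gamma_kh(A)$. If $\gamma_k\le L^2$ and $N$ is large, its finite costs are at most $N$, so Lemma 3.2 applies.

If $\mathcal C_N(\alpha')$ fails, then $X[s,t]\subset A$ for some nonempty $A\subset E\setminus B$ and some $s<t$ in such a step with $t-s\ge N^{\alpha'}e^{\gamma_kh(A)}$. There are at most $2^nN^2$ choices of $(A,s,t)$. Therefore, for large $N$,

$$R_N(\xi/\beta^N)\le2^nN^{8n^2+8}\exp(-cN^{\alpha'})\le\exp(-N^\alpha).\qquad\square$$

**PROOF OF THEOREM 5.3.** Use the same union bound under the joint law of an unconditioned seed and the chain, with Lemma 2.1 in place of Lemma 3.2. By Proposition 5.1, the probability that the seed passes the test and that $X_N\notin B$ is at most $2^nN^2\exp(1-cN^{\alpha'})$. Divide by the probability of passing, which tends to one by Lemma 3.1. □

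## 6. Lower bounds for the probability of failure

Our first lower bound shows that the exponent $1/(1+(n-1)D)$ is exact in the worst case, and that geometric schedules are optimal for it.

**THEOREM 6.1** (Optimality of the exponent). *For every $n\ge2$ and $D>0$ there is a landscape with $n$ states and difficulty $D$ such that, for every triangular schedule with $0<\beta_1^N\le\dots\le\beta_N^N$, almost surely*

$$\limsup_{N\to\infty}\frac{\log\log\big(1/R_N(\xi/\beta^N)\big)}{\log N}\le\frac1{1+(n-1)D}.$$

*For a geometric schedule, the limit exists and equality holds.*

The second shows that stretched exponentials cannot be avoided by any other choice of thresholds.

**THEOREM 6.2** (Arbitrary thresholds). *For every $n\ge4$ there is a classical Metropolis landscape with $n$ states such that, for every $N$ and every sequence $\theta$ of nonnegative thresholds,*

$$R_N(\theta)\ge\exp\big(-4n\log(2n)\,N^{1/(n-2)}\big).$$

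*The same bound holds on average for random thresholds independent of the proposals.*

The last shows that the improvement of Section 5 cannot be obtained by reheating alone.

**PROPOSITION 6.3** (Arbitrary temperatures). *On the landscape of Theorem 6.1 with $n=2$, ordinary simulated annealing fails from the worst initial point with probability at least $N^{-1/D}/16$, for every sequence of temperatures, monotone or not.*

**PROOF OF THEOREM 6.1.** Put $m=n-1$, $\kappa=1/(1+mD)$ and $v=(1+D)/m$. Let $E=\{0,\dots,m\}$. Each neighbor on this line is proposed with probability $1/4$, and the remaining mass is on the diagonal. The costs are

$$V(i,i+1)=v,\qquad V(m,m-1)=D,\qquad V(i,i-1)=0\quad(0<i<m).$$

Then $U(i)=iv$ for $i<m$, and $U(m)=1$. So $B=\{0\}$ and the difficulty is $D$.

Fix $\alpha\in(\kappa,1)$. Put $\theta=\xi/\beta^N$ and $e_t=\exp(-D\beta^N_t)$. Let $s\ge0$ be the smallest integer with $\sum_{s<t\le N}e_t\le N^\alpha$. By Chernoff's bound, outside an event of probability at most $e^{-N^\alpha}$, at most $3N^\alpha$ times $t>s$ have $\theta_t\ge D$. A chain which is at $m$ at some time $t\ge s$ then stays there until $N$ with probability at least $2^{-3N^\alpha}$. If $s=0$, we simply start the chain at $m$.

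Suppose that $s>0$, so that $\sum_{t>s}e_t\ge N^\alpha-1$. The times with $\beta_t^N>L/D$ contribute at most $1$ to this sum. By monotonicity, the sets

$$J_b=\{t>s:b-1<\beta^N_t\le b\},\qquad 1\le b\le\lceil L/D\rceil,$$

are intervals, and they cover the other times. One of them therefore satisfies

$$|J_b|\,e^{-bD}\ge N^{\alpha-o(1)}. \tag{11}$$

Since $|J_b|\le N$, this forces $b\le(1-\kappa)L/D=m\kappa L$ for large $N$. Thus $\ell=\lceil e^{b/m}\rceil\le2N^\kappa$.

Divide $J_b$, up to a remainder, into windows made of $m$ consecutive blocks of length $\ell$. Call a window *complete* if each of its blocks contains a time with $\theta_t\ge v$. A given block does so with probability at least

$$1-\exp(-\ell e^{-bv})\ge\tfrac12e^{-bD/m}.$$

The windows are therefore complete independently, each with probability at least $2^{-m}e^{-bD}$. By (11), the probability that none is complete is at most $\exp(-N^{\alpha-\kappa-o(1)})$.

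During a complete window, the chain can be led from any state to $m$ by prescribing its $m\ell$ proposals. This has probability at least $4^{-m\ell}$. By the Borel–Cantelli lemma, almost surely for large $N$,

$$R_N(\xi/\beta^N)\ge4^{-2mN^\kappa}\,2^{-3N^\alpha}.$$

Let $\alpha$ decrease to $\kappa$ along a sequence. The last assertion follows from Theorem 5.2. □

**PROOF OF THEOREM 6.2.** Put $k=n-3$. The states are $x_0,\dots,x_k,y,z$, with energies

$$U(x_j)=k-j,\qquad U(y)=k+1,\qquad U(z)=1.$$

Join $x_0$ to each of $x_1,\dots,x_k$, and join $y$ to each of $x_0,\dots,x_{k-1}$ and to $z$. Each neighbor is proposed with probability $1/(2n)$, and the remaining mass is on the diagonal. The ground state is $x_k$. The positive finite costs are

$$V(x_j,x_0)=j\quad(1\le j\le k),\qquad V(x_j,y)=j+1\quad(0\le j<k),\qquad V(z,y)=k.$$

Call $t$ a *$j$-time* if $\theta_t\ge j$. The chain can leave $x_j$ only at $j$-times, and $z$ only at $k$-times. Each proposal that we prescribe, including a proposal to stay, has probability at least $1/(2n)$. Put $p=\lceil N^{1/(k+1)}\rceil$.

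*Claim.* Let $1\le j\le k$. Suppose that $X_s=x_0$ and that $t$ is a $j$-time with $s<t\le s+p^j$. Then the chain can be led to $y$, no later than time $t$, by prescribing at most $j(p+2)$ proposals.

If $j=1$ or $t=s+1$, stay at $x_0$ and jump to $y$ at time $t$. Otherwise move to $x_{j-1}$ at time $s+1$, and consider the $(j-1)$-times strictly between $s+1$ and $t$.

- If there are at most $p$ of them, stay at each, and jump to $y$ at time $t$.
- If there are more, two consecutive ones $s'<t'$ among the first $p+1$ satisfy $t'-s'\le p^{j-1}$. Stay at $x_{j-1}$ before $s'$, and jump to $x_0$ at time $s'$. This uses at most $p$ further proposals. Then apply the claim for $j-1$ to $s'$ and $t'$.

The claim follows by induction.

Now start the chain at $z$. If $[1,N]$ contains at most $p$ $k$-times, prescribe that it stay at each of them. Otherwise two consecutive $k$-times $s<t$ among the last $p+1$ satisfy $t-s\le N/p\le p^k$. Let the chain run freely until time $s-1$.

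If $X_{s-1}\in\{y,z\}$, one proposal gives $X_s=z$. If not, one proposal gives $X_s=x_0$, and the claim leads the chain to $y$. One more proposal then leads it to $z$, unless time $N$ has been reached. At most $p$ further proposals keep it at $z$ until time $N$.

In every case $X_N\in\{y,z\}$, and we have prescribed at most $(k+1)(p+2)\le4nN^{1/(n-2)}$ proposals. This proves the bound. The initial point does not depend on $\theta$, so the bound can be averaged over random thresholds. □

**PROOF OF PROPOSITION 6.3.** Start at state $1$. Put $f_t=P(X_t=1)$ and $e_t=e^{-D\beta_t}\in[0,1]$. Then

$$f_t=f_{t-1}\Big(1-\frac{e_t}4\Big)+(1-f_{t-1})\frac{e_t^{1+1/D}}4\ \ge\ 2^{-e_t}f_{t-1}+\frac{e_t^{1+1/D}}4,$$

because $1-u/2\ge2^{-u}$ on $[0,1]$. Let $s\ge0$ be the smallest integer with $\sum_{s<t\le N}e_t\le2$. If $s=0$, then $f_N\ge1/4$. Otherwise $\sum_{t>s}e_t\ge1$, and Hölder's inequality gives

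$$f_N\ge\frac1{16}\sum_{t>s}e_t^{1+1/D}\ge\frac{N^{-1/D}}{16}.\qquad\square$$

## 7. Conclusion

The exponent $1/D$ measures how often the acceptance test draws a bad seed. It does not limit memoryless local search with preassigned thresholds. Once the bad seeds are discarded, which requires no knowledge of the problem, the usual piecewise constant geometric schedules converge at a stretched exponential rate on every finite landscape. Over landscapes with $n$ states and difficulty $D$, the best stretching exponent that a cooling schedule can guarantee for almost every seed is exactly $1/(1+(n-1)D)$.

The gain concerns the reliability of the final state at large horizons. Since most seeds pass the test, it does not shorten the time a typical run needs to find a ground state for the first time.

Two questions remain open. The first is the exact exponent of a typical seed on each individual landscape. The second is the best exponent among all universal threshold sequences. On the landscapes of Theorem 6.2, whose difficulty is $n-3$, our bounds place it between the orders $1/n^2$ and $1/n$.
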